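# The clock-independent step size of asynchronous pseudogradient descent in strongly monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how large the step size of asynchronous pseudogradient descent can be when each agent updates on its own periodic clock. We consider unconstrained games with $N$ agents and a $\mu$-strongly monotone, $L$-Lipschitz pseudogradient. First, for $N\ge7$ and $L/\mu\ge6\ln N$, we show with quadratic games that step sizes of order $\mu^2\ln N/(L^3\sqrt N)$ can cause divergence, whereas synchronous play converges below $2\mu/L^2$. Second, we prove that step sizes below $c\mu^2/(L^3\sqrt N\ln^3(2NL/\mu))$ give exponential convergence in every game of the class, for arbitrary real periods and phases. Thus, a clock-independent step size exists, and in the stated range its optimal order is $\mu^2/(L^3\sqrt N)$ up to logarithmic factors.

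## 1 Introduction

Agents that seek a Nash equilibrium often share no clock. If each one takes gradient steps at its own fixed rate, the averaged dynamics of a strongly monotone game are stable for all rates. Averaging arguments, however, use a step size so small that even the fastest agent barely moves between two updates of the slowest one. To choose such a step size, the agents must know each other's clocks. We ask whether this knowledge is needed, and what it costs to do without it.

*Literature review:* The closest work is that of Krilašević and Grammatico [1], who build a zeroth-order algorithm on asynchronous pseudogradient descent. In [1, Thm. 3], they prove exponential stability of the latter for small step sizes, provided that the sampling periods are commensurate [1, Assum. 9]. The step size allowed by their proof shrinks at least like $1/r$, where $r$ is the number of updates in a common period of all clocks. This number is unbounded even for two nearly equal periods.

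Their argument adapts that of [2], where every block is updated once per cycle and the fixed step size is inversely proportional to the number of blocks. A better dependence is obtained in [3] for a cyclic method with extrapolation. General schedules can be handled under max-norm contraction [4] or quasidominance [5], but strong monotonicity implies neither. Unequal periods also appear in the theory of desynchronized systems [6] and of multirate integrators [7], [8], whose stability is mostly studied on linear test problems. To the best of our knowledge, it was not known whether any positive step size works for all periodic clocks, given only $N$, $\mu$ and $L$.

*Contribution:* We determine how far the step size in [1, Thm. 3] can be improved uniformly over the clocks.

- We construct a quadratic game in which slow agents sample the transients of fast ones (Theorem 1). For $N\ge7$ and $L/\mu\ge6\ln N$, this lowers the synchronous threshold by a factor of order at least $(L/\mu)\sqrt N/\ln N$. The clocks are commensurate and never tick together, as required in [1].
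- We prove convergence in nonlinear games for a step size that does not depend on the clocks (Theorem 2). Differently from [1], the periods may be arbitrary positive numbers. In the range above, the two bounds agree up to logarithmic factors (Corollary 1).

The proofs are self-contained but borrow several ideas. The example uses the classical Cauchy–Toeplitz matrix with a jump symbol [9], and is similar in spirit to the sharpness examples for the Kreiss matrix theorem [10]. The convergence proof is a small-gain argument [11] in a weighted Besov norm. Its weight uses a heavy-path decomposition [12], and the way it produces $\sqrt N$ resembles the weighting of decision trees in [13].

*Notation:* We denote the Euclidean inner product and norm by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the vector of ones by $\mathbf 1$, and the left limit of $x$ at $t$ by $x(t^-)$. We write $\log_2^+=\max\{0,\log_2\}$. The letter $C$ denotes universal constants, which may change from line to line.

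## 2 Asynchronous pseudogradient descent

We consider $N$ agents with decisions $x_i\in\mathbb R^{m_i}$ and costs $J_i(x_i,x_{-i})$, differentiable in $x_i$. The pseudogradient $F$ has the blocks $F_i=\nabla_{x_i}J_i$.

**Assumption 1.** There are $L\ge\mu>0$ such that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ and $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$. □

The game then has a unique Nash equilibrium $x^*$, the zero of $F$. We set $\kappa=L/\mu$.

**Assumption 2.** Agent $i$ has a period $T_i>0$ and a phase $t_i^0\in\mathbb R$. Its *ticks* occur at the times $t_i^0+kT_i$, $k\in\mathbb Z$. □

Starting from $x(0)$, agent $i$ holds its decision between ticks, and at each of its ticks $t>0$ it sets
$$x_i(t)=x_i(t^-)-\alpha F_i(x(t^-)).\tag{1}$$
This is the algorithm of [1, Sec. 3.2.1], except that we also allow incommensurate periods and simultaneous ticks. We write $T_{\max}=\max_iT_i$.

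**Definition 1 (Clock-independent step size).** We denote by $\alpha^*(N,\mu,L)$ the supremum of all $\bar\alpha\ge0$ such that every solution of (1) converges to $x^*$, for every $\alpha\in(0,\bar\alpha)$ and all games and clocks that satisfy Assumptions 1 and 2. □

With identical clocks, (1) converges for $\alpha<2\mu/L^2$. For larger $\alpha$, it diverges when $F$ is the scaled planar rotation with eigenvalues $\mu\pm\mathrm i\sqrt{L^2-\mu^2}$. Hence
$$\alpha^*\le2\mu/L^2\quad\text{for }N\ge2.\tag{2}$$
The averaged system $T_i\dot x_i=-\alpha F_i(x)$ has the Lyapunov function $\sum_iT_i\|x_i-x_i^*\|^2$ for all periods. Any further loss is therefore an effect of sampling.

## 3 Bounds on the clock-independent step size

### 3.1 A game destabilized by its clocks

Let $N\ge7$ and $1<\rho\le\kappa/6$. Set $n=\lfloor(N-3)/4\rfloor$, $b=L/5$ and $\theta=\frac1\pi\arccos\frac1\rho$, and define $H\in\mathbb R^{n\times n}$ by
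$$H_{jk}=\frac{\sin\pi\theta}{\pi(k-j+\theta)}.$$
We use $4n+3$ scalar agents, named after their decisions: $p$, $(q_m)_{m=1}^n$, $(z_m)_{m=1}^n$, $(d_j)_{j=0}^n$ and $(w_j)_{j=0}^n$. With $e=\mathbf 1/\sqrt n$ and $\bar q=e^\top q$, let
$$\begin{aligned}
F_p&=\mu p+b\bar q+bd_0,& F_{q_m}&=\mu q_m-bp/\sqrt n+bd_m,\\
F_{d_0}&=2\mu d_0-bp+bw_0,& F_{d_m}&=2\mu d_m-bq_m+bw_m-\mu z_m,\\
F_z&=2\mu\rho Hz-\mu d_0e,& F_{w_j}&=\mu w_j-bd_j.
\end{aligned}\tag{3}$$
Any remaining agent has $F_i=\mu x_i$. This map, $F(x)=Ax$, is the pseudogradient of the costs $J_i=\frac12A_{ii}x_i^2+x_i\sum_{j\ne i}A_{ij}x_j$.

In plain words, $p$ and $\bar q$ form a weakly damped oscillator. A step of $p$ starts a large transient, which the agents $z_m$ replay on $n$ time scales before the agents $w_j$ cancel it. Each $q_m$ samples one replay.

**Theorem 1.** Let $N\ge7$ and $1<\rho\le\kappa/6$. The game in (3) satisfies Assumption 1. For every $\alpha$ with
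$$2\cdot10^4\,\rho\,N^{1/(2\rho)}\,\frac{\mu^2}{L^3\sqrt N}\le\alpha<\frac{2\mu}{L^2},\tag{4}$$
there are clocks with commensurate periods and no simultaneous ticks for which (1) has an exponentially growing solution. □

*Proof.* See Appendix A. ■

The choice $\rho=\kappa/6$, together with (2), gives $\alpha^*=O(N^{-1/2+3/\kappa})$ for fixed $\mu,L$ with $\kappa>6$. Thus, the loss is polynomial in $N$ already at a fixed condition number.

### 3.2 Convergence for all periodic clocks

Next, we bound the harm that any game and any clocks can do.

**Theorem 2.** There is a universal constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, and let
$$0<\alpha\le\frac{c\,\mu^2}{L^3\sqrt N\,\ln^3(2\kappa N)}.\tag{5}$$
Then every solution of (1) satisfies
$$\|x(t)-x^*\|\le C_0\exp\Big(-\frac{\alpha\mu t}{16T_{\max}}\Big)\|x(0)-x^*\|,\qquad t\ge0,$$
where $C_0$ depends only on $N,\mu,L,\alpha$ and the periods. □

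*Proof.* See Appendix B. ■

The game $F(x)=\mu x$ shows that the rate is optimal up to a constant factor.

**Corollary 1.** If $N\ge7$ and $\kappa\ge6\ln N$, then
$$\frac{c}{\ln^3(2\kappa N)}\,\frac{\mu^2}{L^3\sqrt N}\le\alpha^*(N,\mu,L)\le4\cdot10^4\ln N\,\frac{\mu^2}{L^3\sqrt N}.\qquad\square$$

*Proof.* The first inequality is Theorem 2. For the second, apply Theorem 1 with $\rho=\ln N$. If the range (4) is empty, use (2) instead. ■

## 4 Illustrative example

Take $N=7$, $L=5$, $\rho=2$ and a small $\mu$, so that $n=b=1$ and $\theta=1/3$. The agents $d_0,d_1$ are the fastest, followed by $z_1$, then by $w_0,w_1$, and finally by $p,q_1$.

Suppose that the five fast agents are at rest and $p$ takes a step $\delta\approx-\alpha q_1$. In the limit of widely separated periods, $d_0$ moves by $\delta/(2\mu)$. Once $z_1$ has reacted, $d_1$ has moved by $G\delta$, where $G=\pi/(24\sqrt3\,\mu)$. Later, $w_0$ and $w_1$ undo almost all of this motion.

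If $q_1$ ticks in between, its gradient contains the additional term $G\delta\approx-\alpha Gq_1$. This is negative damping of order $\alpha/\mu$, against natural damping of order $\mu$. By (A.3), suitable clocks cause divergence whenever $53\mu^2\le\alpha<0.08\mu$. For $\mu=10^{-5}$, synchronous play converges for all $\alpha<8\cdot10^{-7}$, while asynchronous play can diverge at $\alpha=5.3\cdot10^{-9}$.

## 5 Conclusion

In unconstrained strongly monotone games with exact gradients, the step size can be chosen without knowledge of the periodic clocks. For $N\ge7$ and $\kappa\ge6\ln N$, the price is a factor $\kappa\sqrt N$, up to logarithms. The logarithmic gap and the exact exponent of $N$ at fixed $\kappa$ remain open. Our example uses widely separated periods, whose ratios we have not quantified, and we make no claim about the zeroth-order scheme of [1].

## A Proof of Theorem 1

*Sketch of the proof:* First, we verify Assumption 1. Then we choose nested clocks and compute the limit of the period map. Finally, we show that this limit expands area in the coordinates $(p,\bar q)$.

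**Lemma 1.** It holds that $\|H\|\le1$ and $z^\top Hz\ge\|z\|^2/\rho$. If $H_m$ is the leading $m\times m$ block of $H$, then the last entry $\zeta_m$ of $H_m^{-1}\mathbf 1$ satisfies $\zeta_m\ge m^\theta$. □

*Proof.* We have $H_{jk}=\frac1{2\pi}\int_0^{2\pi}\exp(\mathrm i\theta(\xi-\pi))\exp(\mathrm i(k-j)\xi)\,d\xi$. The first factor has modulus one and real part at least $\cos\pi\theta=1/\rho$. Parseval's identity gives the first two claims.

Next, expand in partial fractions:
$$1-\prod_{k=1}^m\frac{k-y}{k+\theta-y}=\sum_{k=1}^m\frac{c_k}{k+\theta-y}.$$
Setting $y=1,\dots,m$ shows that $H_m^{-1}\mathbf 1=\frac{\pi}{\sin\pi\theta}(c_k)_{k\le m}$. The residue at $y=m+\theta$ gives
$$\zeta_m=\frac{\pi\theta}{\sin\pi\theta}\prod_{r=1}^{m-1}\Big(1+\frac\theta r\Big)\ge\prod_{r=1}^{m-1}\Big(1+\frac1r\Big)^\theta=m^\theta.\qquad\blacksquare$$

***Assumption 1.*** The terms of (3) that contain $b$ form a skew-symmetric matrix of norm at most $(1+\sqrt2)b\le L/2$. The other terms have norm at most $2\mu\rho+\mu\le L/2$. In $\langle x,Ax\rangle$, the diagonal blocks of $d$ and $z$ contribute at least $2\mu(\|d\|^2+\|z\|^2)$. Their cross terms are at most $\frac\mu2\|d\|^2+\mu\|z\|^2$ in absolute value. Hence $\|A\|\le L$ and $\langle x,Ax\rangle\ge\mu\|x\|^2$.

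***The clocks.*** Let tier $0$ consist of the agents $d_j$, tier $m$ of $z_m$ for $1\le m\le n$, and tier $n+1$ of the agents $w_j$. For integers $k_j\ge2$, set $T^{(n+2)}=1$ and $T^{(j)}=T^{(j+1)}/k_j$. Tier $j$ ticks on $T^{(j)}\mathbb Z$, agent $q_m$ on $T^{(m+1)}+\mathbb Z$, and agent $p$ on $\mathbb Z$. Ties are resolved in the order
$$\text{tier }0,\ \text{tier }1,\ q_1,\ \text{tier }2,\ q_2,\ \dots,\ \text{tier }n,\ q_n,\ \text{tier }n+1,\ p.$$
Small distinct phase shifts realize this order without simultaneous ticks. Agents in one tier are not coupled to each other, so their relative order is irrelevant. The decoupled extra agents get period one and unused phases, and we ignore them.

Let $U_j$, $R_m$ and $U_p$ be the update matrices of tier $j$, of $q_m$ and of $p$. Define $\Phi_0=U_0^{k_0}$, $\Phi_j=(U_j\Phi_{j-1})^{k_j}$, $\Psi_1=\Phi_1$ and
$$\Psi_{m+1}=(U_{m+1}\Phi_m)^{k_{m+1}-1}U_{m+1}R_m\Psi_m.$$
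The map over one period, starting just before a tick of $p$, is $\Pi=\Psi_{n+1}U_p$.

Let $E_j$ be the linear map that replaces the decisions of tiers $0,\dots,j$ by the unique values at which their gradients vanish, and let $E_{-1}=I$. We claim that
$$(U_jE_{j-1})^k\to E_j\quad\text{as }k\to\infty.\tag{A.1}$$
Take $x$ in the range of $E_{j-1}$ and set $y=x-E_jx$. Then $y$ is supported on tiers $0,\dots,j$. Moreover, $Ay$ vanishes on the tiers below $j$ and equals $Ax$ on tier $j$. With subscripts denoting tiers, $\langle y_j,(Ay)_j\rangle=\langle y,Ay\rangle$, so
$$\|y_j-\alpha(Ay)_j\|^2\le\|y_j\|^2-\alpha(2\mu-\alpha L^2)\|y\|^2.$$
Neither $U_j$ nor $E_{j-1}$ changes $E_jx$, and $E_{j-1}$ does not change $y_j$. Hence $\|y\|^2$ is summable along the iteration, which proves (A.1).

Let $k_0\to\infty$, then $k_1\to\infty$, and so on. By (A.1) and $E_jU_j=E_j$, the iterated limit of $\Pi$ is
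$$\Pi_\infty=E_{n+1}R_nE_n\cdots R_1E_1U_p.$$
The spectral radius is continuous. Thus, it suffices to show that $\Pi_\infty$ has an eigenvalue outside the closed unit disk.

***The limit map.*** The range of $E_{n+1}$ is invariant under $\Pi_\infty$ and is parametrized by $(p,q)$. With $\gamma=b\mu/(2\mu^2+b^2)$, on this range we have
$$w=\frac b\mu d,\qquad d_0=\gamma p,\qquad z=\frac{\gamma p}{2\rho}H^{-1}e,\qquad d_m=\gamma\Big(q_m+\frac\mu bz_m\Big).$$
It follows that
$$F_p=\mu'p+b\bar q,\qquad e^\top F_q=\mu'\bar q-(b-\eta)p,\tag{A.2}$$
where $\mu'=\mu+b\gamma\in[\mu,2\mu]$ and $\eta=\frac{\gamma^2\mu}{2\rho}e^\top H^{-1}e$. Since $\|H^{-1}\|\le\rho$, $b\gamma\le\mu$ and $\gamma\le1$, we have $b\eta\le\mu'^2$.

Start from this range, and let $\delta=p^+-p$ be the step of $p$. When $R_m$ is applied, the variables $w$, $q_m$ and $z_{m+1},\dots,z_n$ have not yet moved. By (3), the increments of $d_0$, $z_m$ and $d_m$ since the start of the period are, respectively,
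$$\frac{b\delta}{2\mu},\qquad\frac{b\zeta_m\delta}{4\mu\rho\sqrt n},\qquad\frac{b\zeta_m\delta}{8\mu\rho\sqrt n}.$$
Thus, the gradients sampled by the agents $q_m$, summed with weights $1/\sqrt n$, exceed the value in (A.2) by $(G-b)\delta$, where
$$G=\frac{b^2}{8\mu\rho n}\sum_{m=1}^n\zeta_m\ge\frac{b^2n^\theta}{12\mu\rho}.$$
The pair $(p,\bar q)$ therefore evolves autonomously:
$$\begin{aligned}p^+&=(1-\alpha\mu')p-\alpha b\bar q,\\ \bar q^+&=(1-\alpha\mu')\bar q+\alpha(G-\eta)p-\alpha(G-b)p^+.\end{aligned}$$
The eigenvalues of this map are eigenvalues of $\Pi_\infty$, and its determinant is
$$(1-\alpha\mu')^2+\alpha^2b(G-\eta)\ge1+\alpha(\alpha bG-4\mu).\tag{A.3}$$
This exceeds one if $\alpha>6000\rho\mu^2/(L^3n^\theta)$. That inequality follows from (4), because $n\ge N/10$ and $\frac12-\frac1{2\rho}\le\theta<\frac12$. ■

## B Proof of Theorem 2

*Sketch of the proof:* We view (1) as a feedback loop of the game and $N$ samplers, and we measure the increments of all signals on all time scales. The game has gain $O(\kappa)$ for any weight that does not increase quickly in time. For a suitable weight, each sampler has squared gain $O(\alpha L\sqrt N)$, up to logarithms. The two estimates close the loop.

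Without loss of generality, let $L=1$ and $x^*=0$. We move the time origin back to the last tick at or before $0$, so that some agent has a tick at time $0$. Set $x(t)=0$ for $t<0$ and $f(t)=F(x(t))$. Constants denoted by $C_0$ may depend on $N,\mu,\alpha$ and the periods. Define
$$P=1/\alpha,\qquad M=P^2,\qquad\tau_i=PT_i,\qquad\Gamma=\sqrt N\ln(2N)\ln P.$$
Since $P/\ln^2P$ increases for large $P$, condition (5) implies, for small $c$,
$$\alpha\kappa^2\Gamma\ln P\le Cc\ln^2(1/c),\qquad P\ge16\kappa\sqrt N,\qquad1\le\Gamma\le P.\tag{B.1}$$

A tick $v$ consists of an agent and a time $t_v$. All sums over $h$ run over integer powers of two. For $a>0$, we denote by $\hat a$ the power of two in $[a,2a)$.

**Lemma 2.** Let $P\ge16\sqrt N$. There is a function $W:\mathbb R\times(0,\infty)\to(0,\infty)$, equal to one for $h\ge T_{\max}$, with the following properties.

- **(W1)** The function $t\mapsto W(t,h)\exp(-2t/(Mh))$ is nonincreasing.
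- **(W2)** It holds that $W(t,h)\le2\max\{h/h',h'/h\}^{1/\log_2M}\,W(t,h')$.
- **(W3)** Let $\omega_i(t)=W(t,T_i)$, and for each tick $v$ of agent $i$ let
$$A_v=\sum_{h<T_i}\frac1{W(t_v-h,h)},\qquad B_v=\sum_{h<T_i}W(t_v+h,h).$$
Then $A_vB_v\le C\Gamma^2$. Furthermore, summing over the ticks of agent $i$ in any interval $I$ of length $\tau_i$,
$$\sum_{t_v\in I}\Big(\omega_i(t_v)A_v+\frac{B_v}{\omega_i(t_v)}\Big)\le C\Gamma P.\qquad\square$$

*Proof.* See Appendix C. ■

***The norms.*** Let $\epsilon=\mu/(8\tau_{\max})$, where $\tau_{\max}=PT_{\max}$, and fix $t_1>0$. We multiply $W$ by $\exp(\epsilon t)\vartheta(t)$, where $\vartheta$ is positive, nonincreasing and equal to one for $t\le t_1$. From now on, $W$ and $\omega_i$ refer to this product, and we consider only $h\le\hat\tau_{\max}$. Properties (W2) and (W3) persist, and (W1) becomes
$$W(t',h)\le\exp(\sigma_h(t'-t))\,W(t,h)\ \text{ for }t'\ge t,\qquad\sigma_h=\frac2{Mh}+\epsilon.\tag{B.2}$$
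Here $\sigma_hh\le1$, and $\sigma_h\tau_i\le\mu/4$ whenever $h\ge T_i$. By (W2), $W(t,h)$ is within a factor four of $\omega_i(t)$ for $T_i\le h\le2\tau_i$.

For a signal $y$, let $\Delta_hy(t)=y(t-h)-y(t-2h)$ and
$$[y]_h^2=\frac1h\int W(t,h)\|\Delta_hy(t)\|^2dt,\qquad[y]^2=\sum_h[y]_h^2,\qquad|y|_i^2=\frac1{\tau_i}\int\omega_i\|y\|^2dt.$$
On each half-line $(-\infty,t]$, the signal $x$ has finitely many jumps, all at ticks. Since $B_v<\infty$, the quantities $[x]$ and $|f_i|_i$ restricted to that half-line are finite. We choose $\vartheta$ to decay so fast that they are finite on $\mathbb R$.

By (B.2) and (W2), for $a\in\{T_i,\tau_i\}$,
$$\sum_{h\ge a}[y]_h^2\le\sum_{h\ge a}\frac Ch\Big(\frac ha\Big)^{1/2}\int\omega_i\|y\|^2dt\le C\frac{\tau_i}a|y|_i^2.\tag{B.3}$$

Next, define the averages
$$\bar y_h(t)=\frac1h\int_{t-3h}^{t-2h}y,\qquad D_hy(t)=\frac1h\int_{t-4h}^{t-h}\|\Delta_hy\|.$$
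From $\bar y_{2h}(t)=\frac12(\bar y_h(t-2h)+\bar y_h(t-3h))$, we obtain $\|\bar y_h-\bar y_{2h}\|\le D_hy$. Hence, for a step function $y$ and a power of two $a$,
$$\|y(t^-)-\bar y_a(t)\|\le\sum_{h<a}D_hy(t).\tag{B.4}$$
The Cauchy–Schwarz inequality and (B.2) give
$$\big(W(t,h)+W(t-h,h)\big)D_hy(t)^2\le\frac Ch\int_{t-4h}^{t-h}W(t',h)\|\Delta_hy(t')\|^2dt'.\tag{B.5}$$
Integrating and using (W2), we get $\frac1a\int W(t,a)(D_hy)^2dt\le C(h/a)^{1/2}[y]^2$ for $h\le a$. By Minkowski's inequality,
$$\frac1a\int W(t,a)\Big(\sum_{h\le a}D_hy(t)\Big)^2dt\le C[y]^2.\tag{B.6}$$

***The feedback loop.*** Define $z_i$ and $u_i$ by
$$u_i=x_i-z_i,\qquad\tau_i\dot z_i=u_i-f_i,\qquad z_i(t)=0\text{ for }t\le0,\tag{B.7}$$
and set
$$\mathcal N_i=[f_i]^2+|f_i|_i^2,\qquad\mathcal S_i=\sum_{h<T_i}[x_i]_h^2+\sum_{h\ge T_i}[u_i]_h^2+|u_i|_i^2.$$

**Lemma 3.** It holds that $\sum_i\mathcal N_i\le C\kappa^2\sum_i\mathcal S_i$. □

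*Proof.* Fix $h$, and let $X=\Delta_hx$ and $Y=\Delta_hf$. Let $Z_i=\Delta_hz_i$ if $T_i\le h$, and $Z_i=0$ otherwise. Put $U=X-Z$ and $V=\frac12\sum_i\tau_i\|Z_i\|^2$. By (B.7) and Assumption 1,
$$\dot V=\langle X-U,U-Y\rangle\le-\mu\|X\|^2+2\|X\|\|U\|-\|U\|^2.$$
Moreover, $\sigma_hV\le\frac\mu8\|Z\|^2\le\frac\mu4(\|X\|^2+\|U\|^2)$. Since $V$ vanishes for negative times, (B.2) yields
$$0\le W(t,h)V(t)\le\int_{-\infty}^tW(\dot V+\sigma_hV)\le\int_{-\infty}^tW\Big(2\|X\|\|U\|-\frac{3\mu}4\|X\|^2\Big).$$
Thus $\int W\|X\|^2\le9\kappa^2\int W\|U\|^2$. Dividing by $h$ and summing, we obtain
$$[f]^2\le[x]^2\le9\kappa^2\sum_i\mathcal S_i.$$

It remains to bound $|f_i|_i$. Let $a=\hat\tau_i$. By (B.4) and (B.6), $|f_i-\bar f_{i,a}|_i\le C[f_i]$. Averaging (B.7) gives
$$\bar f_{i,a}(t)=\bar u_{i,a}(t)-\frac{\tau_i}a\Delta_a(x_i-u_i)(t-a).$$
By (B.2), delays of at most $6\tau_i$ are uniformly bounded in the norm $|\cdot|_i$. Hence $|\bar f_{i,a}|_i\le C(|u_i|_i+[x_i])$, and the claim follows. ■

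**Lemma 4.** For every $i$, it holds that $\mathcal S_i\le C\alpha\Gamma\ln P\,\mathcal N_i+C_0\|x_i(0)\|^2$. □

*Proof.* We drop the index $i$ and let $v$ range over the ticks of this agent. Set $I_k=[k\tau,(k+1)\tau)$ and $g_v=f(t_v^-)$. Note that $g_v=0$ for $t_v\le0$.

*Step 1: the samples.* Let $e_v=g_v-\bar f_{\hat T}(t_v)$. By (B.4), (B.5) and Cauchy–Schwarz,
$$\|e_v\|^2\le CA_v\mathcal D_v,\qquad\mathcal D_v=\sum_{h<T}\frac1h\int_{t_v-4h}^{t_v-h}W(t,h)\|\Delta_hf\|^2dt.\tag{B.8}$$
For each $h<T$, these intervals have bounded overlap, so $\sum_v\mathcal D_v\le C\mathcal N$.

Furthermore,
$$\|\bar f_{\hat T}(t_v)\|\le\|\bar f_{\hat\tau}(t_v)\|+\sum_{\hat T\le h<\hat\tau}D_hf(t_v),$$
and the sum has $O(\ln P)$ terms. Let $\mathcal N^{(k)}$ be the contribution of the times in $[(k-6)\tau,(k+1)\tau)$ to $\mathcal N$. By (B.2) and (B.5),
$$\omega(t_v)\|\bar f_{\hat T}(t_v)\|^2\le C\ln P\,\mathcal N^{(k)}\quad\text{for }t_v\in I_k.$$
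By (W3) and (B.1), we have $A_v(B_v+\omega(t_v))\le C\Gamma P$ and $\sum_{t_v\in I_k}(1+B_v/\omega(t_v))\le C\Gamma P$. Therefore,
$$\mathcal G:=\alpha^2\sum_v(B_v+\omega(t_v))\|g_v\|^2\le C\alpha\Gamma\ln P\,\mathcal N.\tag{B.9}$$

*Step 2: the scales $h<T$.* An interval of length $h$ contains at most one tick of the agent. The jump at $t_v$ affects $\Delta_hx$ only on $[t_v+h,t_v+2h)$. Hence
$$\sum_{h<T}[x]_h^2\le C\mathcal G+C\|x(0)\|^2\sum_{h<T}W(h,h).$$
The last sum is at most $C_0$ by (W2) and (W3), because some agent has a tick at time $0$.

*Step 3: decomposition of $u$.* On $[t_v,t_v+T)$, let $g(t)=g_v$ and $s(t)=-\alpha g_v(1-(t-t_v)/T)$. From (1) and (B.7),
$$u=s+q+x(0)\exp(-t/\tau)\mathbb 1_{t\ge0},\qquad\tau\dot q+q=\varepsilon:=f-g-s,$$
where $q$ is continuous and vanishes for $t\le0$.

Since $\omega(t)\le C_0\exp(\epsilon t)$, inequality (B.3) shows that the exponential term contributes at most $C_0\|x(0)\|^2$ to $\mathcal S$. Since $|s|^2\le C\alpha\mathcal G$, it also shows that $s$ contributes at most $C\mathcal G$.

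*Step 4: the term $q$.* Let
$$m_k=\frac1\tau\int_{I_k}\sqrt\omega\,\|\varepsilon\|,\qquad\tilde m_k=\sum_{j\le k}\exp(-(k-j)/2)\,m_j,\qquad\nu=\sqrt\omega\,\|\dot q\|.$$
Variation of constants and (B.2) give $\sqrt\omega\|q\|\le C\tilde m_k$ on $I_k$, and thus $\int_{I_k}\nu\le C\tilde m_k$. Also, $\sum\tilde m_k^2\le C\sum m_k^2$. By (B.3),
$$|q|^2+\sum_{h\ge\tau}[q]_h^2\le C\sum_km_k^2.$$
For each of the $O(\ln P)$ scales $T\le h<\tau$,
$$[q]_h^2\le\frac Ch\int\Big(\int_{t-2h}^{t-h}\nu\Big)^2dt\le C\iint_{|t-t'|\le\tau}\nu(t)\nu(t')\,dt\,dt'\le C\sum_km_k^2.$$

It remains to show that $\sum m_k^2\le C\alpha\Gamma\mathcal N$. Let $t\in[t_v,t_v+T)$. Since $\frac d{dt}\bar f_h(t)=\frac1h\Delta_hf(t-h)$, we have $\|\bar f_{\hat T}(t)-\bar f_{\hat T}(t_v)\|\le D_{\hat T}f(t)$. Together with (B.4), this gives, almost everywhere,
$$\|\varepsilon(t)\|\le\sum_{h\le\hat T}D_hf(t)+\|s(t)\|+\|e_v\|.$$
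By Cauchy–Schwarz and (B.6), the first two terms contribute at most $C\alpha(\mathcal N+\mathcal G)$ to $\sum m_k^2$. By (B.8) and (W3), the third contributes at most
$$C\alpha^2\sum_k\Big(\sum_{t_v\in I_k}\omega(t_v)A_v\Big)\Big(\sum_{t_v\in I_k}\mathcal D_v\Big)\le C\alpha\Gamma\mathcal N.$$
We conclude with (B.9) and $\alpha\ln P\le1$. ■

Now, we return to the proof of Theorem 2. For small $c$, Lemmas 3 and 4 and (B.1) give
$$\sum_i\mathcal N_i\le\frac12\sum_i\mathcal N_i+C_0\|x(0)\|^2.$$
The sum is finite, and $C_0$ does not depend on $t_1$, $\vartheta$ or the phases. By (W2), $\omega_i(t)\ge\exp(\epsilon t)/C_0$ for $t\le t_1$. Using $\|f\|\ge\mu\|x\|$ and letting $t_1\to\infty$, we obtain
$$\int_0^\infty\exp(\epsilon t)\|x(t)\|^2dt\le C_0\|x(0)\|^2.$$
Finally, $\|x(t)\|\le(1+\alpha)^N\|x(t')\|$ whenever $0\le t'\le t\le t'+\min_iT_i$. Hence $\|x(t)\|\le C_0\exp(-\epsilon t/2)\|x(0)\|$, which is the claim. ■

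## C Proof of Lemma 2

*Sketch of the proof:* The weight should be large just before a tick and small just after it. Nearby ticks compete for this, so on each scale we favor the heaviest group among them. Every tick is then disfavored only $O(\ln 2N)$ times. Throughout, $K=\sqrt N$.

***Clusters.*** For each *level* $\ell\in\mathbb Z$, let $r_\ell=M^{-\ell}$. Define $b_i$ by $r_{b_i-3}\le T_i<r_{b_i-4}$. The ticks of agent $i$ are *active* at the levels $\ell\ge b_i$. Let $\delta_\ell(t)$ be the distance from $t$ to the ticks active at level $\ell$, and set
$$\chi_\ell(t)=\min\{1,\max\{0,2-\delta_\ell(t)/r_\ell\}\},$$
with $\chi_\ell=0$ if no tick is active. A *cluster* of level $\ell$ is a connected component of $\{\chi_\ell>0\}$. Its *members* are the active ticks in it.

Consecutive members are less than $4r_\ell$ apart. Among $N+1$ consecutive members, two would belong to one agent and lie within $4Nr_\ell<r_{\ell-3}$, which is impossible. Thus, a cluster is an open interval of length at most $4Nr_\ell\le r_{\ell-1}$, and it has at most one member from each agent.

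If a cluster $Q$ of level $\ell$ has a member active at level $\ell-1$, then $\chi_{\ell-1}=1$ on the closure of $Q$. In that case, $Q$ is a *child* of the cluster of level $\ell-1$ that contains it. Otherwise, $Q$ is a *root*. Every cluster has at least one child.

***Spines.*** We assign masses to the ticks, level by level. Members of a root get mass one. The *inherited mass* of a child is the total mass of its members that were active at the previous level. Each newly active member gets $1/N$ times this mass. Among the children of a cluster, we call one with the largest inherited mass *heavy*, and the others *light*.

For a tick $v$ of agent $i$ and $\ell\ge b_i$, let $Q_\ell(v)$ be its cluster. The *breaks* of $v$ are the level $b_i$ and the levels $\ell>b_i$ at which $Q_\ell(v)$ is light.

The mass of $v$ is at least $1/(2N)$ times that of $Q_{b_i}(v)$. A light child inherits at most half of its parent's mass. Newly active members increase the mass of $Q_\ell(v)$ by a total factor of at most $(1+1/N)^N\le3$ over all levels. Hence $v$ has at most $1+\log_2(6N)$ breaks.

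A *spine* starts at a root or a light child and continues through heavy children forever. Its clusters share exactly one point, their *pivot*. A spine has two kinds of *events*:

- a *birth* at level $b_j$, for each of the $N$ agents $j$;
- a *departure* at level $\ell$, for each member of its cluster of level $\ell-1$ that is not in its cluster of level $\ell$.

The clusters of a spine are nested, so each agent causes at most one departure. Thus, there are at most $2N$ events. For a cluster $Q$ of level $\ell$, we sum over the events of its spine, with levels $\ell_e$, to define
$$a(Q)=\sum_e2^{-|\ell_e-\ell|},\qquad\lambda(Q)=\log_2^+\frac K{a(Q)}.$$
Along a spine, $\lambda$ changes by at most one per level, and
$$\sum_Q2^{-\lambda(Q)}\le\frac1K\sum_Qa(Q)\le6K.\tag{C.1}$$

***The weight.*** Let $\phi_\ell=0$ for $\ell<\min_ib_i$, and continue inductively. A root $Q$ of level $\ell$ gets the *target* $\beta$ equal to the value of $\phi_{\ell-1}$ at its midpoint. Children inherit the target of their parent.

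On a cluster $Q$ of level $\ell$, let $\psi(t)=\beta+\lambda(Q)$ to the left of its pivot, and $\psi(t)=\beta-\lambda(Q)$ elsewhere. Define
$$\phi_\ell(t)=\operatorname{median}\{\phi_{\ell-1}(t)-\chi_\ell(t),\ \psi(t),\ \phi_{\ell-1}(t)+\chi_\ell(t)\}.\tag{C.2}$$
Outside the clusters, let $\phi_\ell=\phi_{\ell-1}$. Finally, set
$$W(t,h)=2^{\phi_\ell(t)}\quad\text{for }r_{\ell+2}\le h<r_{\ell+1}.$$
In particular, $\log_2\omega_i=\phi_{b_i-5}$, and $W=1$ for $h\ge T_{\max}$.

Since $|\phi_\ell-\phi_{\ell-1}|\le1$, property (W2) holds. The function $\psi$ is nonincreasing, and $\chi_\ell$ is $1/r_\ell$-Lipschitz and vanishes at the ends of each cluster. By induction, $\phi_\ell(t)-2t/r_\ell$ is nonincreasing, which gives (W1).

Similarly, $\phi_\ell$ is $2/r_\ell$-Lipschitz on any interval that contains no pivot of a cluster of level at most $\ell$. A root of level $\ell$ contains no pivot of an earlier cluster, because such a pivot lies in a child of level $\ell$. Therefore,
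$$|\phi_{\ell-1}-\beta|\le1\quad\text{on every root of level }\ell.\tag{C.3}$$

It remains to prove (W3).

*Claim 1.* Let $Q$ be a cluster of level $\ell$, and let $m\ge1$. Suppose that for each proper ancestor $Q'$ of $Q$, of level $\ell'$, the spine of $Q'$ has at least $m$ events at levels in $(\ell',\ell+4]$. Then $|\phi_{\ell-1}-\beta|\le5+\log_2^+(K/m)$ on $Q$. □

On $Q$ we have $\chi_{\ell'}=1$, so (C.2) gives
$$|\phi_{\ell'}-\beta|\le\max\{\lambda(Q'),\ |\phi_{\ell'-1}-\beta|-1\}.$$
By hypothesis, $\lambda(Q')\le\log_2^+(K/m)+\ell+4-\ell'$. The claim follows by iterating from (C.3) up to $\ell'=\ell-1$.

*Claim 2.* Let $v$ be a tick of agent $i$, and let $\beta_v$ be the target of its clusters. Then $A_v\le C\Gamma2^{-\beta_v}$ and $B_v\le C\Gamma2^{\beta_v}$. □

Suppose that $\ell\ge b_i$ and that $[\ell,\ell+4]$ contains a break. Then Claim 1 applies to $Q_\ell(v)$ with $m=1$. Indeed, for $\ell'<b_i$ we count the birth of agent $i$. For $\ell'\ge b_i$, the tick $v$ departs from the spine of $Q'$ no later than that break. Hence
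$$|\phi_{\ell-1}-\beta_v|\le5+\log_2K\quad\text{on }Q_\ell(v).\tag{C.4}$$

The scales $h<T_i$ belong to the levels $\ell\ge b_i-5$, with $O(\ln P)$ scales per level. Call such a level *irregular* if $\ell<b_i$ or if $(\ell,\ell+3]$ contains a break. There are $O(\ln2N)$ irregular levels. At each of them, (C.4) gives $|\phi_\ell(t_v)-\beta_v|\le9+\log_2K$. By (W1), each of their terms in $B_v$ is at most $CK2^{\beta_v}$, and each of their terms in $A_v$ is at most $CK2^{-\beta_v}$.

Now let $\ell$ be regular, let $h$ be one of its scales, and let $\ell_0\le\ell$ be the latest break. The clusters $Q_{\ell_0}(v),\dots,Q_{\ell+3}(v)$ lie on one spine. Its pivot is therefore at distance less than $r_{\ell+2}\le h$ from $t_v$, so $t_v+h$ is to its right. Since $h<r_\ell$, this point lies in $Q_{\ell'}(v)$ and satisfies $\chi_{\ell'}=1$ for $\ell_0\le\ell'\le\ell$.

We start from (C.4) at level $\ell_0$, and use (C.2) together with the fact that $\lambda$ changes by at most one per level. This gives
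$$\phi_\ell(t_v+h)-\beta_v\le\max\{-\lambda(Q_\ell(v)),\ 4+\log_2K-(\ell-\ell_0)\}.$$
The same bound holds for $\beta_v-\phi_\ell(t_v-h)$. By (C.1), the base-two exponentials of the right-hand side sum to at most $38K$ over the regular levels with a given $\ell_0$. Summing over the breaks and over the scales of each level proves Claim 2.

*Claim 3.* Over the ticks of agent $i$ in an interval $I$ of length $\tau_i$, it holds that $\sum_v2^{|\phi_{b_i-5}(t_v)-\beta_v|}\le CP$. □

There are at most $P+1$ such ticks. Call $v$ *exceptional* if $Q_{b_i}(v)$ has an ancestor of level $b_i-5$. For any other tick, the root above $Q_{b_i}(v)$ has level between $b_i-4$ and $b_i$, so the exponent is at most $5$ by (C.3).

Suppose that there are $m\ge1$ exceptional ticks. At each of them $\chi_{b_i-5}=1$, and $\tau_i<r_{b_i-5}$. Hence they share the same ancestor $Q^*$ of level $b_i-5$.

Their ancestors of level $b_i-2$ are open intervals of length at most $T_i$, so they are distinct. Choose one member from each. These $m$ ticks lie within $(P+2)T_i$ of each other, while their periods are at least $r_{b_i-5}>MT_i$. Thus, they belong to $m$ distinct agents, all different from $i$.

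Let $Q'$, of level $\ell'$, be $Q^*$ or one of its ancestors. At most one of the chosen ticks lies in the cluster of level $b_i-2$ on the spine of $Q'$. Each of the others gives an event of that spine in $(\ell',b_i-2]$: a departure if it is active at level $\ell'$, and a birth otherwise. Together with the birth of agent $i$, there are at least $m$ events in $(\ell',b_i]$.

We apply Claim 1 to the ancestors of level $b_i-4$. For each exceptional tick, it gives
$$|\phi_{b_i-5}(t_v)-\beta_v|\le5+\log_2^+(K/m).$$
These ticks thus contribute at most $32\max\{m,K\}\le CP$, which proves Claim 3.

Claim 2 gives $A_vB_v\le C\Gamma^2$. Since $\log_2\omega_i=\phi_{b_i-5}$, Claims 2 and 3 give the second part of (W3). ■
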